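\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\tV}{\widetilde V}

\title{Sharp Step-Size Thresholds for Nonconvex PALM\\ with a Truncated Inner Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse mean-CVaR portfolios can be computed by proximal alternating linearized minimization (PALM), with the proximity operator of a term $g(Qv)$ replaced by finitely many warm-started fixed-point steps. We determine how large the outer step $\beta$ can be when $g$ is separable and convex, $Q$ is any nonzero matrix, and the nonconvex objective is bounded below. No surjectivity or constraint qualification is assumed. The answer depends on $\chi$, the largest norm of the pseudoinverse of a row basis of $Q$, and on the inner step size $\theta\le\|Q\|^{-2}$. For one inner step applied to $f(v)+g(Qv)$, with $\nabla f$ $L$-Lipschitz and $\theta\le\chi^2/11$, the threshold is exact: the residuals vanish on every instance and from every starting point if and only if $\beta L<\theta/(\chi^2-\theta)$. For $K$ inner steps, and with a second nonconvex block that uses the same outer step, the threshold for $\beta L$ is within absolute factors of $\min\{1,K\theta/\chi^2\}$. If $\chi$ is known, an accelerated inner loop of length $O(\chi\|Q\|)$ permits steps of order $1/L$. Under our step conditions, the algorithm converges linearly to a local minimizer of the two-variable sparse mean-CVaR model.
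\end{abstract}

\section{Introduction}
Conditional value-at-risk (CVaR) is attractive in portfolio optimization because it can be written with linear inequalities \citep{ru}. A limit on the number of assets makes the problem nonconvex. \citet{lin} replace this limit by a tailed approximation and solve the resulting autonomous sparse mean-CVaR (ASMCVaR) model by PALM \citep{bst}. One step of PALM is a projection onto a polyhedron, which they approximate by the fixed-point proximity algorithm (FPPA) of \citet{msx}.

Their justification combines two facts: PALM converges with exact projections, and FPPA converges if it runs forever. The implemented algorithm stops FPPA after finitely many steps, so neither fact applies to it. In the convex case a warm start repairs such a truncation \citep{cl}. In the nonconvex case, negative curvature can feed an oscillation between the primal and dual variables. The usual assumption that controls this oscillation is surjectivity of the linear operator. The CVaR constraint matrix has more rows than columns, so this assumption never holds for it.

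We ask exactly when the truncated algorithm works. There is a simple obstruction. Take a concave quadratic, and impose equality constraints on the worst-conditioned row basis of $Q$. The iteration is then linear, and it is unstable above an explicit step size. Our main result is that, with one inner step and in the parameter range below, \emph{no nonlinear instance is worse}. This holds however the curvature varies, however often the active constraints change, and however far from feasibility the run starts. Our contributions, all for separable convex $g$ and objectives that are bounded below, are as follows.
\begin{itemize}
\item[1.] For the one-block problem with one inner step and $\theta\le\min\{\|Q\|^{-2},\chi^2/11\}$, we prove that $\beta L<\theta/(\chi^2-\theta)$ is necessary and sufficient for stability on all instances (Theorem~\ref{thm:exact}). The result holds for each matrix separately.
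\item[2.] For two-block PALM with a common outer step, $\theta\le\|Q\|^{-2}$ and any fixed number $K$ of inner steps, we determine the threshold up to absolute factors (Theorem~\ref{thm:K}).
\item[3.] Given $\chi$ and a feasible start with a subgradient of $g$, we obtain a nearly $\epsilon$-stationary point with $O(\epsilon^{-2})$ gradients and $O(\chi\|Q\|\epsilon^{-2})$ matrix--vector products. There is no logarithmic factor (Theorem~\ref{thm:full}).
\item[4.] Under either of two explicit conditions on the steps and inner loops, we prove linear convergence to a local minimizer of the two-variable ASMCVaR model (Corollary~\ref{cor:cvar}).
\end{itemize}

\section{Preliminaries and Related Works}

\subsection{The Composite Model}
We study
\begin{equation}\label{eq:model}
\min_{v,y}\ \Phi(v,y):=H(v,y)+g(Qv)+\psi(y)
\end{equation}
over Euclidean spaces, under the following standing assumptions.
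\begin{itemize}
\item $Q\ne0$, and $g(u)=\sum_i g_i(u_i)$ with each $g_i$ proper, closed and convex.
\item $\nabla H$ is Lipschitz. We write $L_1$ and $L_3$ for Lipschitz constants of $\nabla_vH$ in $v$ and in $y$, and $L_2$ for one of $\nabla_yH$ in $y$.
\item $\psi$ is proper, lower semicontinuous and bounded below, and $\Phi$ is proper and bounded below.
\end{itemize}
The \emph{one-block problem} has no variable $y$. In that case we write $f=H$ and $L=L_1$. Matrix norms are spectral norms, $g^*$ is the convex conjugate, and $\partial\Phi$ is the limiting subdifferential.

In the ASMCVaR model, $v$ collects the portfolio $w$, the VaR variable and the scenario losses. The function $g$ is the indicator of $\{u\ge q\}$, and $\psi$ is the indicator of $\{\|y\|_0\le m\}$. The function $H$ is a convex quadratic in $v$ plus $\|w-y\|^2/(2\gamma)$.

\subsection{PALM with a Nested FPPA}
Fix outer steps $\beta,\beta_2>0$, an inner step $\theta>0$ and an integer $K\ge1$. From any $(v^0,y^0,z^0)$, the algorithm is
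\begin{equation}\label{eq:alg}
\begin{aligned}
p^k&=v^k-\beta\nabla_vH(v^k,y^k),\qquad z^{k,0}=z^k,\\
z^{k,i}&=\prox_{(\theta/\beta)g^*}\!\Big(z^{k,i-1}+\tfrac{\theta}{\beta}Q\big(p^k-\beta Q^\top z^{k,i-1}\big)\Big),\qquad i=1,\dots,K,\\
z^{k+1}&=z^{k,K},\qquad v^{k+1}=p^k-\beta Q^\top z^{k+1},\\
y^{k+1}&\in\prox_{\beta_2\psi}\big(y^k-\beta_2\nabla_yH(v^{k+1},y^k)\big).
\end{aligned}
\end{equation}
Up to a rescaling of $z$, this is the algorithm of \citet{lin} with a warm-started inner loop of fixed length. We always assume $\omega:=1/\beta_2-L_2>0$, and we define the effective step
\[
\ell:=\beta L_1+L_3\sqrt{\beta/\omega}\qquad(\ell:=\beta L\text{ for the one-block problem}).
\]
Put $S=\theta^{-1}I-QQ^\top$ and $r^{k+1}=\beta S(z^{k,K}-z^{k,K-1})$. The optimality condition of the last inner step is
\begin{equation}\label{eq:adm}
z^k\in\partial g(Qv^k-r^k),\qquad k\ge1.
\end{equation}
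We measure progress by the residual
\[
\cR_k^2:=\|v^k-v^{k-1}\|^2+\|y^k-y^{k-1}\|^2+\|r^k\|^2.
\]

\subsection{Truncated Inner Loops in the Convex Case}
For one block and $K=1$, scheme \eqref{eq:alg} is the primal--dual method of \citet{lv}, also studied by \citet{chz} and \citet{dst}. If $f$ is convex and a saddle point exists, it converges for $\beta L<2$ and $\theta\|Q\|^2<1$. \citet{cl} extend this result to every $K$ by averaging the inner primal iterates. Scheme \eqref{eq:alg} keeps the last iterate instead.

\subsection{Nonconvex Splitting with a Linear Operator}
\citet{bcn} give a full splitting method for the structure \eqref{eq:model}. They allow nonconvex $g$ but require $Q$ to be surjective. Related rank or range conditions appear in \citet{lp15} and \citet{wyz}. For polyhedral constraints, \citet{zl20,zl22} obtain an $O(\epsilon^{-2})$ rate by adding an averaged proximal centre to the algorithm. Our combination of a Lagrangian with a dual gap follows the pattern of their potential. \citet{yms} analyze three-operator splitting with steps that shrink with the horizon. Other splittings of several nonsmooth terms are studied by \citet{as} and in the preprint \citep{fp}. To our knowledge, an exact threshold for each matrix has not been available.

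For equality constraints, \citet{sh} and \citet{llx} prove lower bounds for linear-span methods that grow linearly with the condition number. The latter also give a method that matches their bound up to a logarithmic factor.

\section{Step-Size Thresholds for Truncated PALM}

\subsection{A Four-Point Inequality}
\begin{definition}
A \emph{row basis} of $Q$ is a set $B$ of $\operatorname{rank}Q$ linearly independent rows. With $Q_B^+$ denoting the pseudoinverse, define
\[
\|r\|_Q:=\max_B\|Q_B^+r_B\|,\qquad \chi:=\max_B\|Q_B^+\|,\qquad \kappa:=\chi\|Q\|\ge1.
\]
\end{definition}
The seminorm satisfies $\|r\|_Q\le\chi\|r\|$. The number $\chi$ is the condition measure of weighted least squares \citep{stewart,todd}. If $Q$ is surjective, $\kappa$ is its usual condition number. We also define
\[
\Lambda(\eta,r):=\sup_v\big\{\ip{\eta}{v}-g(Qv-r)\big\}.
\]

\begin{lemma}\label{lem:four}
\begin{itemize}
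\item[(a)] Whenever the four values are finite,
\begin{equation}\label{eq:four}
|\Lambda(\eta,r)-\Lambda(\eta,r')-\Lambda(\eta',r)+\Lambda(\eta',r')|\le\|\eta-\eta'\|\,\|r-r'\|_Q.
\end{equation}
\item[(b)] If $z\in\partial g(Qv-r)$, there is a point $\bar v$ with $Q^\top z\in\partial(g\circ Q)(\bar v)$ and $\|\bar v-v\|\le\|r\|_Q$.
\end{itemize}
\end{lemma}
The proof is in Supplementary~\ref{pf:four}. It uses the sign-compatible decompositions behind the proximity theorems of \citet{cgst} and \citet{hs}. Part (b) is a version of those theorems and of the Lipschitz theorem of \citet{ms}.

By \eqref{eq:adm}, each iterate $v^k$, $k\ge1$, has a feasible companion $\bar v^k$ as in part (b). Set
\[
\bPhi_k:=\Phi(\bar v^k,y^k),\qquad D_k:=g^*(z^k)-\Lambda(Q^\top z^k,0)\ge0.
\]
These quantities are used only in the analysis.

\begin{definition}
A run is \emph{stable} if there are constants $c,C>0$ such that
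\begin{equation}\label{eq:stable}
\bPhi_n+c\sum_{k=j+1}^n\cR_k^2\le\bPhi_j+C(D_j+\cR_j^2)\qquad\text{for all }1\le j<n.
\end{equation}
A run \emph{fails} if $v^{k+1}-v^k$ does not tend to zero.
\end{definition}

\begin{proposition}\label{prop:limit}
Consider a stable run.
\begin{itemize}
\item[(a)] We have $\sum_k\cR_k^2<\infty$ and $\dist(0,\partial\Phi(\bar v^k,y^k))=O(\cR_k)$. Every cluster point $(v^*,y^*)$ is critical, in the sense that
\[
-\nabla_vH(v^*,y^*)\in\partial(g\circ Q)(v^*),\qquad y^*\in\prox_{\beta_2\psi}\big(y^*-\beta_2\nabla_yH(v^*,y^*)\big).
\]
\item[(b)] If $g$ is polyhedral and $\Phi$ is semialgebraic with bounded sublevel sets, then $(v^k,y^k)$ converges. The rate is R-linear if $\Phi$ has Kurdyka--{\L}ojasiewicz (KL) exponent $1/2$.
\end{itemize}
\end{proposition}
The proof is in Supplementary~\ref{pf:limit}.

\subsection{The Exact Threshold for One Inner Step}
We begin with the obstruction. Its proof is in Supplementary~\ref{pf:fail}.

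\begin{proposition}\label{prop:fail}
Let $\theta\|Q\|^2\le1$ and $L>0$. If
\begin{equation}\label{eq:fail}
(1+\beta L)(1-\theta/\chi^2)^K\ge1,
\end{equation}
then some run fails on a one-block instance in which $f$ is quadratic with $L$-Lipschitz gradient and $g$ is the indicator of a coordinate subspace. If $Q$ is not surjective and $g$ may be the indicator of an arbitrary subspace, then failure is possible for every $\beta>0$ and $K$.
\end{proposition}
Thus separability cannot simply be dropped. With separability and $K=1$, the obstruction \eqref{eq:fail} is the only one.

\begin{theorem}\label{thm:exact}
Let $K=1$, $L>0$ and $0<\theta\le\min\{\|Q\|^{-2},\chi^2/11\}$. Consider all one-block instances with the matrix $Q$ in which $\nabla f$ is $L$-Lipschitz. The following are equivalent.
\begin{itemize}
\item[(i)] $\displaystyle \beta L<\frac{\theta}{\chi^2-\theta}$.
\item[(ii)] Every run on every instance is stable.
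\item[(iii)] No run on any instance fails.
\end{itemize}
\end{theorem}
The restriction $\theta\le\chi^2/11$ follows from $\theta\le\|Q\|^{-2}$ whenever $\kappa\ge\sqrt{11}$. The proof is in Supplementary~\ref{pf:exact}.

The idea is as follows. The iteration loses energy in two ways: through changes of $Q^\top z^k$ and through changes of $r^k$. On the critical linear orbit these losses are about equal, so an exact result must account for both. We apply \eqref{eq:four} once along $Q^\top z^k$ and once along a slowly moving comparison sequence. That sequence averages the run backward and then forward in time. The backward average lets us compare a general $f$ with the worst concave quadratic. This last device is in the spirit of the multipliers of \citet{zf}; see \citet{lrp} for their use in optimization.

\subsection{Any Fixed Number of Inner Steps}
We now restore the block $y$. The next theorem is proved in Supplementary~\ref{pf:K}.

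\begin{theorem}\label{thm:K}
Let $K\ge1$, $\theta\|Q\|^2\le1$ and $t:=K\theta/\chi^2$. Every run of \eqref{eq:alg} is stable if
\begin{equation}\label{eq:Kcond}
(1+40/t)\,\ell\le1/5.
\end{equation}
In particular, let $\beta_2=\beta$ and let $\nabla H$ be $L$-Lipschitz. Then every run is stable if $\beta L\le\min\{1,t\}/533$. If $\beta L\ge4\min\{1,t\}$, some run on some instance with the same $Q$ fails.
\end{theorem}
With $\theta=\|Q\|^{-2}$, the largest safe step is therefore of order $\min\{1,K/\kappa^2\}/L$. Up to absolute factors, each inner step buys the same increase of the outer step until $K$ reaches $\kappa^2$.

\subsection{Full Steps and Acceleration}
The inner loop minimizes $\Theta_k(z):=\frac12\|p^k-\beta Q^\top z\|^2+\beta g^*(z)$. We may replace it by any routine that returns $z^{k+1}$ and $r^{k+1}$ satisfying \eqref{eq:adm}, where still $v^{k+1}=p^k-\beta Q^\top z^{k+1}$.

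\begin{theorem}\label{thm:full}
Let $\beta L_1\le1$ and $\tau:=40(1+\ell)^4\chi^2$.
\begin{itemize}
\item[(a)] A run is stable if, for all $k\ge1$,
\begin{equation}\label{eq:test}
\tau\|r^{k+1}\|^2\le\Theta_k(z^k)-\Theta_k(z^{k+1}).
\end{equation}
\item[(b)] FPPA with $\theta\|Q\|^2<2$ satisfies \eqref{eq:test} if it takes $K_k$ steps with $K_k\theta(1-\theta\|Q\|^2/2)\ge\tau$. The numbers $K_k$ may vary.
\item[(c)] Let $\nabla H$ be $L$-Lipschitz, let $\beta=\beta_2=1/(2L)$, and suppose $\chi$ is known. Assume $z^0\in\partial g(Qv^0)$ and $\psi(y^0)<\infty$, and put
\[
\Delta_0:=\Phi(v^0,y^0)-\inf\Phi+\|\nabla_vH(v^0,y^0)+Q^\top z^0\|^2/L.
\]
There is an inner routine that satisfies \eqref{eq:test} using $O(\kappa)$ proximity operators of $g^*$ and products with $Q$ and $Q^\top$. With it, some $k=O(1+L\Delta_0/\epsilon^2)$ satisfies
\[
\dist(0,\partial\Phi(\bar v^k,y^k))\le\epsilon,\qquad\|v^k-\bar v^k\|\le\epsilon/L.
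\]
The implied constants are absolute.
\end{itemize}
\end{theorem}
The proof is in Supplementary~\ref{pf:full}. An upper bound on $\chi$ may be used in its place throughout this theorem. The total of $O(\kappa L\Delta_0/\epsilon^2)$ products has the linear dependence on the condition number found in the lower bounds of \citet{sh} and \citet{llx}. We do not use those bounds.

\section{Applications and Examples}
This section is analytical; we report no numerical experiments.

\subsection{Sparse Mean-CVaR Portfolios}
\begin{corollary}\label{cor:cvar}
Consider the two-variable ASMCVaR model \eqref{eq:model}, with confidence level in $(0,1)$, $\gamma>0$ and $m\ge1$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $K$ is fixed, $\theta\|Q\|^2\le1$, and \eqref{eq:Kcond} holds.
\item[(b)] The steps are those of \citet{lin}, namely $\beta=0.99/L_1$, $\beta_2=0.99\gamma$ and $\theta=1.99/\|Q\|^2$. Every inner loop takes at least $C_1\kappa^2$ steps, where $C_1$ is a sufficiently large absolute constant.
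\end{itemize}
Then, from every starting point, $(v^k,y^k)$ converges R-linearly to a local minimizer of $\Phi$.
\end{corollary}
The proof is in Supplementary~\ref{pf:cvar}. The corollary does not assert global optimality. It also does not cover the published cap of $200$ inner steps combined with the published step sizes. For a matrix built from market returns, $\chi$ can be very large.

\subsection{Matrices with Explicit Thresholds}
The thresholds below refer to all separable $g$ for the given matrix. A particular $g$ may tolerate larger steps.

\emph{Bounds and a budget.} Let $Q$ consist of $I_N$ and one row of ones, with $N\ge3$. Then $\|Q\|^2=N+1$. The worst basis omits one unit row. Apart from eigenvalues equal to $1$, the Gram matrix of its inverse has two eigenvalues, with sum $N+1$ and product $1$. Hence $\chi^2=\frac12\big(N+1+\sqrt{(N+1)^2-4}\big)$. For $\theta=1/(N+1)$, the exact threshold is
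\[
\beta L<\frac1{(N+1)\chi^2-1}\sim N^{-2}.
\]
The smallest singular value of $Q$ is $1$, and using it in place of $1/\chi$ would wrongly predict $1/N$.

\emph{Graphs.} Let $Q$ be the edge--vertex incidence matrix of a connected graph on $N$ vertices, as in anisotropic total variation. Row bases are spanning trees, so $\chi^{-2}$ is the least algebraic connectivity of a spanning tree. By \citet{fiedler}, $\chi^{-2}\ge4\sin^2(\pi/(2N))$. Equality holds if the graph has a Hamiltonian path, as a grid does.

\section{Conclusion}
For a separable convex term $g(Qv)$, the basis condition number $\chi$ determines how far the inner loop of PALM can be truncated. For one block, one inner step and $\theta$ in the stated range, the global nonlinear threshold equals the threshold of a two-dimensional linear recursion. For longer loops and two blocks, the threshold is determined up to absolute factors.

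We have not found the exact constant for $K\ge2$. It is natural to ask whether \eqref{eq:fail} remains the only obstruction for the one-block problem when $K\theta/\chi^2$ is small.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.33172(2026)]{fp} Fixed-parameter ADMM for nonconvex nonsmooth optimization. Preprint, arXiv:2612.33172, 2026.
\bibitem[Atenas \& Solodov(2026)]{as} Atenas, F. and Solodov, M. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.
\bibitem[Bolte et al.(2007)]{bdls} Bolte, J., Daniilidis, A., Lewis, A., and Shiota, M. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18(2), 2007.
\bibitem[Bolte et al.(2014)]{bst} Bolte, J., Sabach, S., and Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146, 2014.
\bibitem[Bo\c{t} et al.(2019)]{bcn} Bo\c{t}, R. I., Csetnek, E. R., and Nguyen, D.-K. A proximal minimization algorithm for structured nonconvex and nonsmooth problems. \emph{SIAM J. Optim.}, 29(2), 2019.
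\bibitem[Chen \& Loris(2019)]{cl} Chen, J. and Loris, I. On starting and stopping criteria for nested primal-dual iterations. \emph{Numer. Algorithms}, 82, 2019.
\bibitem[Chen et al.(2013)]{chz} Chen, P., Huang, J., and Zhang, X. A primal--dual fixed point algorithm for convex separable minimization with applications to image restoration. \emph{Inverse Problems}, 29(2), 2013.
\bibitem[Cook et al.(1986)]{cgst} Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, \'E. Sensitivity theorems in integer linear programming. \emph{Math. Program.}, 34, 1986.
\bibitem[Drori et al.(2015)]{dst} Drori, Y., Sabach, S., and Teboulle, M. A simple algorithm for a class of nonsmooth convex--concave saddle-point problems. \emph{Oper. Res. Lett.}, 43(2), 2015.
\bibitem[Fiedler(1973)]{fiedler} Fiedler, M. Algebraic connectivity of graphs. \emph{Czechoslovak Math. J.}, 23, 1973.
\bibitem[Hochbaum \& Shanthikumar(1990)]{hs} Hochbaum, D. S. and Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 37(4), 1990.
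\bibitem[Lee et al.(2021)]{lpr} Lee, J., Park, C., and Ryu, E. K. A geometric structure of acceleration and its role in making gradients small fast. In \emph{NeurIPS}, 2021.
\bibitem[Lessard et al.(2016)]{lrp} Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26(1), 2016.
\bibitem[Li \& Pong(2015)]{lp15} Li, G. and Pong, T. K. Global convergence of splitting methods for nonconvex composite optimization. \emph{SIAM J. Optim.}, 25(4), 2015.
\bibitem[Li \& Pong(2018)]{lp18} Li, G. and Pong, T. K. Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.}, 18, 2018.
\bibitem[Lin et al.(2024)]{lin} Lin, Y., Zhang, Y., Lai, Z.-R., and Li, C. Autonomous sparse mean-CVaR portfolio optimization. In \emph{ICML}, 2024.
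\bibitem[Liu et al.(2023)]{llx} Liu, W., Lin, Q., and Xu, Y. First-order methods for affinely constrained composite non-convex non-smooth problems: Lower complexity bound and near-optimal methods. arXiv:2307.07605, 2023.
\bibitem[Loris \& Verhoeven(2011)]{lv} Loris, I. and Verhoeven, C. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. \emph{Inverse Problems}, 27(12), 2011.
\bibitem[Mangasarian \& Shiau(1987)]{ms} Mangasarian, O. L. and Shiau, T.-H. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. \emph{SIAM J. Control Optim.}, 25(3), 1987.
\bibitem[Micchelli et al.(2011)]{msx} Micchelli, C. A., Shen, L., and Xu, Y. Proximity algorithms for image models: Denoising. \emph{Inverse Problems}, 27(4), 2011.
\bibitem[Rockafellar \& Uryasev(2000)]{ru} Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. \emph{J. Risk}, 2(3), 2000.
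\bibitem[Stewart(1989)]{stewart} Stewart, G. W. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, 112, 1989.
\bibitem[Sun \& Hong(2019)]{sh} Sun, H. and Hong, M. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. \emph{IEEE Trans. Signal Process.}, 67(22), 2019.
\bibitem[Todd(1990)]{todd} Todd, M. J. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.}, 38(6), 1990.
\bibitem[Wang et al.(2019)]{wyz} Wang, Y., Yin, W., and Zeng, J. Global convergence of ADMM in nonconvex nonsmooth optimization. \emph{J. Sci. Comput.}, 78, 2019.
\bibitem[Yurtsever et al.(2021)]{yms} Yurtsever, A., Mangalick, V., and Sra, S. Three operator splitting with a nonconvex loss function. In \emph{ICML}, 2021.
\bibitem[Zames \& Falb(1968)]{zf} Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6(1), 1968.
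\bibitem[Zhang \& Luo(2020)]{zl20} Zhang, J. and Luo, Z.-Q. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optim.}, 30(3), 2020.
\bibitem[Zhang \& Luo(2022)]{zl22} Zhang, J. and Luo, Z.-Q. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. \emph{SIAM J. Optim.}, 32(3), 2022.
\end{thebibliography}

\appendix
\section{Supplementary Materials}

\subsection{Proof of Lemma \ref{lem:four}}\label{pf:four}
\begin{proof}
We first prove an exchange inequality. For all $v,v',r,r'$, there is a vector $e$ with $\|e\|\le\|r-r'\|_Q$ and
\begin{equation}\label{eq:exch}
g(Q(v+e)-r')+g(Q(v'-e)-r)\le g(Qv-r)+g(Qv'-r').
\end{equation}
Put $u=Qv-r$, $u'=Qv'-r'$, $\rho=r-r'$ and $s=u'-u=Q(v'-v)+\rho$. Let $P$ be the set of vectors $x$ in the row space of $Q$ such that
\[
(Qx+\rho)_i\ge0\ \text{ if }s_i\ge0,\qquad (Qx+\rho)_i\le0\ \text{ if }s_i\le0.
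\]
This polyhedron contains no line, because $Q$ is injective on its row space. It contains the projection $x_0$ of $v'-v$ onto that space. Write $x_0=e+e_\infty$, with $e$ in the convex hull of the vertices of $P$ and $e_\infty$ in its recession cone.

Every vertex equals $-Q_B^+\rho_B$ for some row basis $B$, so $\|e\|\le\|\rho\|_Q$. Both $s':=Qe+\rho$ and $Qe_\infty=s-s'$ obey the sign conditions above. Hence each $s'_i$ lies between $0$ and $s_i$, and convexity gives
\[
g_i(u_i+s_i')+g_i(u_i'-s_i')\le g_i(u_i)+g_i(u_i').
\]
Summing over $i$ proves \eqref{eq:exch}.

(a) By \eqref{eq:exch},
\[
\ip\eta v-g(Qv-r)+\ip{\eta'}{v'}-g(Qv'-r')\le\Lambda(\eta,r')+\Lambda(\eta',r)+\ip{\eta'-\eta}{e}.
\]
Bound the last term and take suprema over $v,v'$. Interchanging $r$ and $r'$ gives the other sign.

(b) Put $\eta=Q^\top z$ and take any $v'$ with $g(Qv')<\infty$. Use \eqref{eq:exch} with $r'=0$, together with
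\[
g(Q(v'-e)-r)\ge g(Qv-r)+\ip\eta{v'-e-v}.
\]
This yields $g(Q(v+e))-\ip\eta{v+e}\le g(Qv')-\ip\eta{v'}$. Thus the infimum of $g(Q\,\cdot)-\ip\eta\cdot$ equals its infimum over the closed ball of radius $\|r\|_Q$ about $v$. By lower semicontinuity it is attained there.
\end{proof}

\subsection{Normalization and Common Estimates}\label{pf:common}
From now on we take $\beta=1$. To achieve this, multiply $H,g,\psi$ and $z$ by $\beta$, and divide $\beta_2$ by $\beta$. The sequences $v^k,y^k,r^k$ and the number $\ell$ are unchanged, while $L_i$ and $\omega$ are multiplied by $\beta$.

For any sequence write $\Delta x_k=x_{k+1}-x_k$. Set
\begin{gather*}
\eta_k=Q^\top z^k,\qquad c_k=\nabla_vH(v^k,y^k),\qquad V_k=v^k-v^{k-1},\qquad U_k=-c_k-\eta_k,\\
F_k=\tfrac12\|V_k\|^2+\tfrac\omega2\|y^k-y^{k-1}\|^2,\qquad A_k=\Theta_k(z^k)-\Theta_k(z^{k+1}),\\
W_k=H(v^k,y^k)+\psi(y^k)+\ip{\eta_k}{v^k}-\Lambda(\eta_k,0).
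\end{gather*}
Since $V_{k+1}=-c_k-\eta_{k+1}$, we have for $k\ge1$
\begin{equation}\label{eq:U}
V_{k+1}=U_k-\Delta\eta_k,\qquad\|U_k-V_k\|=\|c_k-c_{k-1}\|\le\ell\sqrt{2F_k}.
\end{equation}
The Fenchel inequality and \eqref{eq:adm} give
\begin{equation}\label{eq:fen}
\Lambda(\eta_k,r)\le g^*(z^k)+\ip{z^k}{r}\quad\text{for all }r,\text{ with equality at }r=r^k.
\end{equation}
Also $\Lambda(\eta_k,0)=\ip{\eta_k}{\bar v^k}-g(Q\bar v^k)$. Expanding $H(\cdot,y^k)$ at $v^k$ therefore gives
\begin{equation}\label{eq:WPhi}
|W_k-\bPhi_k|\le\|U_k\|\,\|r^k\|_Q+\tfrac{L_1}2\|r^k\|_Q^2.
\end{equation}

Next, $\bar v^k$ is a subgradient of $\Lambda(\cdot,0)$ at $\eta_k$, so
\begin{equation}\label{eq:Lam}
\Lambda(\eta_{k+1},0)-\Lambda(\eta_k,0)\ge\ip{\Delta\eta_k}{v^k}-\chi\|\Delta\eta_k\|\|r^k\|.
\end{equation}
The descent lemma gives
\[
H(v^{k+1},y^k)-H(v^k,y^k)+\ip{\eta_{k+1}}{V_{k+1}}\le-(1-L_1/2)\|V_{k+1}\|^2.
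\]
The $y$-step lowers $H+\psi$ by at least $\frac\omega2\|y^{k+1}-y^k\|^2$. Hence, if $L_1\le1$,
\begin{equation}\label{eq:W}
\Delta W_k\le-F_{k+1}+\chi\|\Delta\eta_k\|\|r^k\|.
\end{equation}
Finally, $p^k-\eta_k=v^k+U_k$ and $p^k-\eta_{k+1}=v^k+V_{k+1}$. Expanding $A_k$ yields
\begin{equation}\label{eq:A}
g^*(z^{k+1})-g^*(z^k)-\ip{\Delta\eta_k}{v^k}=-A_k+\tfrac12\|U_k\|^2-\tfrac12\|V_{k+1}\|^2.
\end{equation}
Together with \eqref{eq:Lam}, this gives
\begin{equation}\label{eq:D}
\Delta D_k\le-A_k+\tfrac12\|U_k\|^2-\tfrac12\|V_{k+1}\|^2+\chi\|\Delta\eta_k\|\|r^k\|.
\end{equation}

When $\theta\|Q\|^2\le1$, the matrix $S$ is positive semidefinite. We then write $\ip x{x'}_S=x^\top Sx'$ and $|x|^2=\ip xx_S$. We have $\theta\|Sx\|^2\le|x|^2\le C_S\|Sx\|^2$ for a constant $C_S$.

\subsection{Proof of Proposition \ref{prop:limit}}\label{pf:limit}
\begin{proof}
(a) Taking $j=1$ in \eqref{eq:stable} shows that $\sum\cR_k^2<\infty$ and that $\bPhi_k$ is bounded above. We have $\|\bar v^k-v^k\|\le\chi\cR_k$ and
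\[
-V_k-c_{k-1}\in\partial(g\circ Q)(\bar v^k),\qquad-\nabla_yH(v^k,y^{k-1})-(y^k-y^{k-1})/\beta_2\in\partial\psi(y^k).
\]
Adding $\nabla H(\bar v^k,y^k)$ gives a subgradient of $\Phi$ of norm $O(\cR_k)$.

Let $(v^k,y^k)\to(v^*,y^*)$ along a subsequence. Test the subgradient inequality for $g\circ Q$ at $v^*$, and the minimality of the $y$-step at $y^*$. With lower semicontinuity, this gives $g(Q\bar v^k)\to g(Qv^*)$ and $\psi(y^k)\to\psi(y^*)$ along the subsequence. Passing to the limit in the same inequalities, at arbitrary test points, proves criticality.

(b) The sequence is bounded because $\bPhi_k$ is bounded above. As $g$ is polyhedral, $\partial g^*(z)$ is always one of finitely many closed polyhedra. Each of them either meets the range of $Q$ or has positive distance from it. Now $Qv^k-r^k\in\partial g^*(z^k)$ and $r^k\to0$. So for large $k$ there is a $v$ with $z^k\in\partial g(Qv)$, and then $D_k=0$.

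Inequality \eqref{eq:stable} now gives $\limsup\bPhi_k\le\liminf\bPhi_k$. Thus $\bPhi_k$ has a limit $\Phi_\infty$, and by (a) we have $\Phi=\Phi_\infty$ on the compact set $\Omega$ of cluster points.

We use the uniform KL inequality for semialgebraic functions \citep{bdls,bst}. It provides $\vartheta\in[\frac12,1)$ and $C'$ such that
\[
(\Phi(x)-\Phi_\infty)^\vartheta\le C'\dist(0,\partial\Phi(x))
\]
whenever $x$ is near $\Omega$ and $\Phi(x)-\Phi_\infty$ is positive and small. Put $T_j=\sum_{k\ge j}\cR_k^2$. Letting $n\to\infty$ in \eqref{eq:stable} gives $T_j^\vartheta\le C''\cR_j$ for large $j$. If $T_j>0$, concavity gives
\[
T_j^{1-\vartheta}-T_{j+1}^{1-\vartheta}\ge(1-\vartheta)T_j^{-\vartheta}\cR_j^2\ge(1-\vartheta)\cR_j/C''.
\]
Hence $\sum\cR_j<\infty$, and the sequence converges. If $\vartheta=\frac12$, then $T_{j+1}\le(1-C''^{-2})T_j$, so the rate is R-linear.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}\label{pf:fail}
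\begin{proof}
Let $B$ attain $\chi$, and let $e$ be a unit right singular vector of $Q_B$ with singular value $\sigma=1/\chi$. Let $g$ be the indicator of $\{u_B=0\}$ and let $f(v)=-\frac\ell2\ip ev^2$. Then $\Phi=0$ on its domain.

Start with $z^0$ supported on $B$ and with $v^0,\eta_0\in\R e$. An inner step maps $\eta$ to $\eta+\theta\sigma^2(p-\eta)$. With $s=(1-\theta\sigma^2)^K<1$, the coordinates along $e$ evolve by
\[
\begin{pmatrix}v^{k+1}\\\eta_{k+1}\end{pmatrix}=\begin{pmatrix}s(1+\ell)&-s\\(1-s)(1+\ell)&s\end{pmatrix}\begin{pmatrix}v^k\\\eta_k\end{pmatrix}.
\]
The determinant is $s(1+\ell)\ge1$, so some eigenvalue has modulus at least $1$. The only fixed point is $0$, so this eigenvalue is not $1$. Therefore some real orbit has increments that do not tend to zero. Since $\eta_{k+1}=(1+\ell)v^k-v^{k+1}$, the increments of $v^k$ do not tend to zero either.

If $Q$ is not surjective, there are unit vectors $\nu$ for which $\sigma:=\|Q^\top\nu\|$ is positive and arbitrarily small. Let $g$ be the indicator of $\nu^\perp$, let $e=Q^\top\nu/\sigma$, and take $z^0\in\R\nu$. The same recursion results, and $s(1+\ell)>1$ for small $\sigma$.
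\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}
\begin{proof}
Proposition~\ref{prop:limit} gives (ii)$\Rightarrow$(iii), and Proposition~\ref{prop:fail} gives (iii)$\Rightarrow$(i). Assume (i), and put
\[
\mu=\frac\theta{\chi^2-\theta}\le\frac1{10},\qquad a=1+\mu,\qquad\delta_k=z^k-z^{k-1}.
\]
Then $\ell<\mu$ and $r^k=S\delta_k$.

For a row basis $B$, let $M$ be the matrix of the map $r\mapsto Q_B^+r_B$. We have $MSM^\top=\theta^{-1}Q_B^+(Q_B^+)^\top-Q_B^+Q_B$. Since $Q_B^+Q_B$ is the orthogonal projector onto the range of $Q_B^+$, this matrix has norm at most $\chi^2/\theta-1=1/\mu$. Therefore
\begin{equation}\label{eq:Snorm}
\|Sx\|_Q\le|x|/\sqrt\mu\qquad\text{for all }x.
\end{equation}

The function $h=f+\frac\mu2\|\cdot\|^2$ is $(\mu-\ell)$-strongly convex, and its gradient is $2\mu$-Lipschitz. Define
\[
h_k=\nabla h(v^k),\quad w_k=h_k-h_{k-1},\quad Z_k=\ip{w_k}{V_k},\quad G_k=h(v^k)-h(v^{k-1})-\ip{h_{k-1}}{V_k}.
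\]
The standard inequalities for smooth convex functions give
\begin{equation}\label{eq:hfacts}
Z_k\ge(\mu-\ell)\|V_k\|^2,\qquad\|w_k\|^2\le2\mu Z_k,\qquad0\le G_k\le\min\{Z_k,\mu\|V_k\|^2\}.
\end{equation}
Moreover, $U_k=aV_k-w_k$, so
\begin{equation}\label{eq:deta}
\Delta\eta_k=aV_k-w_k-V_{k+1}.
\end{equation}
Fix $1\le j<n$. All one-step inequalities and sums below are for $j\le k\le n-1$.

\medskip\noindent\emph{Step 1: consequences of the convexity of $g$.}
Let $\cL_k=W_k-D_k=f(v^k)+\ip{\eta_k}{v^k}-g^*(z^k)$. By \eqref{eq:adm},
\[
g^*(z^{k+1})-g^*(z^k)\ge\ip{Qv^k-S\delta_k}{\delta_{k+1}}.
\]
We also have $f(v^{k+1})-f(v^k)-\ip{c_k}{V_{k+1}}=G_{k+1}-\frac\mu2\|V_{k+1}\|^2$ and $c_k+\eta_{k+1}=-V_{k+1}$. Hence
\begin{equation}\label{eq:I1}
\Delta\cL_k\le G_{k+1}-(1+\tfrac\mu2)\|V_{k+1}\|^2+\tfrac12\big(|\delta_k|^2+|\delta_{k+1}|^2-|\Delta\delta_k|^2\big).
\end{equation}
Monotonicity of $\partial g^*$ gives
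\[
2\ip{V_{k+1}}{\Delta\eta_k}\ge2\ip{\Delta\delta_k}{\delta_{k+1}}_S=|\delta_{k+1}|^2-|\delta_k|^2+|\Delta\delta_k|^2.
\]
By \eqref{eq:deta} and \eqref{eq:hfacts}, $\|V_{k+1}+\Delta\eta_k\|^2=\|aV_k-w_k\|^2\le a^2\|V_k\|^2-2Z_k$. Consequently
\begin{equation}\label{eq:I2}
\|V_{k+1}\|^2+|\delta_{k+1}|^2-|\delta_k|^2\le a^2\|V_k\|^2-2Z_k-|\Delta\delta_k|^2-\|\Delta\eta_k\|^2.
\end{equation}

\medskip\noindent\emph{Step 2: the four-point inequality along a comparison sequence.}
Let $\mathcal C$ be the convex hull of $\eta_j,\dots,\eta_n$. By \eqref{eq:fen} and convexity in $\eta$, the values $\Lambda(\xi,r^k)$ and $\Lambda(\xi,0)$ are finite for $\xi\in\mathcal C$. For any $\xi_j,\dots,\xi_n\in\mathcal C$, define
\[
P_k=\Lambda(\xi_k,r^k)-\Lambda(\xi_k,0)-\ip{z^k}{r^k}.
\]
If $\xi_k=\eta_k$, then $P_k=D_k$ by \eqref{eq:fen}. In general, \eqref{eq:four} and \eqref{eq:Snorm} give
\begin{equation}\label{eq:PD}
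|P_k-D_k|\le\|\xi_k-\eta_k\|\,|\delta_k|/\sqrt\mu.
\end{equation}
Replacing $\xi_{k+1}$ by $\xi_k$ in $P_{k+1}$ changes it by at most $\|\Delta\xi_k\|\,|\delta_{k+1}|/\sqrt\mu$. By \eqref{eq:four} and \eqref{eq:fen},
\[
\Lambda(\xi_k,r^{k+1})-\Lambda(\xi_k,r^k)\le\ip{z^k}{r^{k+1}-r^k}+\|\xi_k-\eta_k\|\,|\Delta\delta_k|/\sqrt\mu.
\]
Since $\ip{\delta_{k+1}}{r^{k+1}}=|\delta_{k+1}|^2$, we obtain
\begin{equation}\label{eq:P}
\Delta P_k\le-|\delta_{k+1}|^2+\big(\|\Delta\xi_k\|\,|\delta_{k+1}|+\|\xi_k-\eta_k\|\,|\Delta\delta_k|\big)/\sqrt\mu.
\end{equation}
Taking $\xi_k=\eta_k$ and applying Young's inequality gives
\begin{equation}\label{eq:I3}
2\mu\,\Delta D_k\le\|\Delta\eta_k\|^2-\mu|\delta_{k+1}|^2.
\end{equation}

\medskip\noindent\emph{Step 3: a second comparison sequence.}
Define $q_k$ backward in time and $b_k$ forward in time by
\begin{gather*}
q_n=h_{n-1},\qquad aq_k=\mu h_{k-1}+q_{k+1},\qquad d_k=q_k-h_{k-1},\qquad\tV_k=V_k-d_k,\\
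b_j=0,\qquad ab_{k+1}=b_k+\mu\tV_k.
\end{gather*}
Then $d_n=0$ and $ad_k=d_{k+1}+w_k$. By \eqref{eq:deta}, $\Delta\eta_k=a\tV_k-\tV_{k+1}$. It follows that the sequence $\eta_k+\tV_k-b_k$ has increments $\mu b_{k+1}$.

From now on, $\xi_k$ is the projection of $\eta_k+\tV_k-b_k$ onto $\mathcal C$, and $P_k$ refers to this choice. Thus $\|\Delta\xi_k\|\le\mu\|b_{k+1}\|$ and $\|\xi_k-\eta_k\|\le\|\tV_k-b_k\|$. By \eqref{eq:P} and Young's inequality,
\[
2\mu\,\Delta P_k\le-\Big(2\mu-\frac{\mu^2}a\Big)|\delta_{k+1}|^2+|\Delta\delta_k|^2+\mu a\|b_{k+1}\|^2+\mu\|\tV_k-b_k\|^2.
\]
Expanding squares gives $\mu\|\tV_k-b_k\|^2+a^2\|b_{k+1}\|^2=a\|b_k\|^2+\mu a\|\tV_k\|^2$. Therefore
\begin{equation}\label{eq:I4}
2\mu\,\Delta P_k+a\big(\|b_{k+1}\|^2-\|b_k\|^2\big)\le|\Delta\delta_k|^2-\frac{\mu(2+\mu)}a|\delta_{k+1}|^2+\mu a\|\tV_k\|^2.
\end{equation}

\medskip\noindent\emph{Step 4: comparison of $\tV$ with $V$.}
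Let $\varphi_i(q)=h(v^i)+h^*(q)-\ip q{v^i}$. This function is convex. Since $\nabla h$ is $2\mu$-Lipschitz, $\varphi_i(q)\ge\|q-h_i\|^2/(4\mu)$. Put $J_k=\varphi_{k-1}(q_k)$, so that $J_n=0$ and $\mu J_k\ge\|d_k\|^2/4$. Directly from the definitions,
\[
\varphi_k(q_k)=J_k+G_k-\ip{d_k}{V_k},\qquad\varphi_k(h_{k-1})=G_k.
\]
Convexity of $\varphi_k$ and the recursion for $q_k$ give $a\varphi_k(q_k)\le\mu G_k+J_{k+1}$. Hence
\[
a\ip{d_k}{V_k}\ge aJ_k-J_{k+1}+G_k\ge J_k-J_{k+1}+\tfrac14\|d_k\|^2.
\]
It follows that
\[
\mu a\big(\|\tV_k\|^2-\|V_k\|^2\big)\le2\mu\,\Delta J_k+\mu(\tfrac12+\mu)\|d_k\|^2.
\]
The triangle inequality for square sums, applied to $ad_k=d_{k+1}+w_k$ with $d_n=0$, gives $\mu^2\sum\|d_k\|^2\le\sum\|w_k\|^2\le2\mu\sum Z_k$. Therefore
\begin{equation}\label{eq:I5}
\mu a\sum\big(\|\tV_k\|^2-\|V_k\|^2\big)\le-\tfrac12\|d_j\|^2+(1+2\mu)\sum Z_k.
\end{equation}

\medskip\noindent\emph{Step 5: exact cancellation.}
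Set
\[
\alpha=\frac{2\mu(3+2\mu)}{a(2+\mu)},\qquad\zeta=\frac{2-\mu^2}{a(2+\mu)},\qquad\varrho=\frac{2a^2}{2+\mu}.
\]
These numbers satisfy $0<\alpha\le3\mu$, $\zeta>0$, $\varrho\ge a$, and
\[
\frac\alpha2+\zeta=1,\qquad\alpha=\mu\zeta+\frac{\mu(2+\mu)}a,\qquad\zeta+\alpha\Big(1+\frac\mu2\Big)=\zeta a^2+\mu a=\varrho.
\]
Add \eqref{eq:I1}, \eqref{eq:I2}, \eqref{eq:I3} and \eqref{eq:I4} with weights $\alpha$, $\zeta$, $\zeta$ and $1$. The terms $\|\Delta\eta_k\|^2$ and $|\Delta\delta_k|^2$ cancel. With
\[
\cU_k=\alpha\cL_k+2\mu\zeta D_k+2\mu P_k+|\delta_k|^2+\varrho\|V_k\|^2+a\|b_k\|^2,
\]
the result is
\[
\Delta\cU_k\le\alpha G_{k+1}-2\zeta Z_k+\mu a\big(\|\tV_k\|^2-\|V_k\|^2\big).
\]
Sum over $k$. By \eqref{eq:hfacts}, $\sum G_{k+1}\le\sum Z_k+\mu\|V_n\|^2$. Use \eqref{eq:I5} and
\[
\alpha-2\zeta+1+2\mu=2\alpha+2\mu-1\le8\mu-1\le-\tfrac15.
\]
We obtain
\begin{equation}\label{eq:sum}
\cU_n-\alpha\mu\|V_n\|^2+\tfrac15\sum Z_k\le\cU_j-\tfrac12\|d_j\|^2.
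\end{equation}

\medskip\noindent\emph{Step 6: the end terms.}
For every $k$,
\[
\alpha\cL_k+2\mu\zeta D_k+2\mu P_k=\alpha W_k+(2\mu\zeta+2\mu-\alpha)D_k+2\mu(P_k-D_k).
\]
The coefficient of $D_k$ is nonnegative, since $\zeta\ge0.85$. By \eqref{eq:WPhi}, \eqref{eq:Snorm} and $\|U_k\|\le a\|V_k\|$,
\[
|W_k-\bPhi_k|\le a\|V_k\|\,|\delta_k|/\sqrt\mu+\tfrac12|\delta_k|^2.
\]
At $k=n$ we have $\tV_n=V_n$, so \eqref{eq:PD} gives
\[
2\mu|P_n-D_n|\le2\sqrt\mu\,\|V_n\|\,|\delta_n|+\|b_n\|^2+\mu|\delta_n|^2.
\]
Since $\varrho-\alpha\mu\ge1$, it follows that
\[
\cU_n-\alpha\mu\|V_n\|^2-\alpha\bPhi_n\ge(1-\tfrac52\mu)|\delta_n|^2+\|V_n\|^2-(3a+2)\sqrt\mu\,\|V_n\|\,|\delta_n|\ge0.
\]
The last inequality holds because $(3a+2)^2\mu\le2.81<3\le4(1-\frac52\mu)$.

At $k=j$ we have $b_j=0$, so
\[
2\mu(P_j-D_j)\le2\sqrt\mu\,(\|V_j\|+\|d_j\|)\,|\delta_j|.
\]
The part containing $d_j$ is at most $\frac12\|d_j\|^2+2\mu|\delta_j|^2$. Thus \eqref{eq:sum} and \eqref{eq:hfacts} give
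\begin{equation}\label{eq:last}
\alpha\bPhi_n+\frac{\mu-\ell}5\sum_{k=j}^{n-1}\|V_k\|^2\le\alpha\bPhi_j+C(D_j+\cR_j^2),
\end{equation}
with $C$ independent of $j$ and $n$.

Finally, add \eqref{eq:I2} and \eqref{eq:I3} and sum over $k$. Since $D_n\ge0$,
\[
\sum_{k=j+1}^n\big(\|V_k\|^2+\mu|\delta_k|^2\big)\le2\mu D_j+|\delta_j|^2+a^2\sum_{k=j}^{n-1}\|V_k\|^2.
\]
Combining this with \eqref{eq:last} proves \eqref{eq:stable}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:K}}\label{pf:K}
\begin{proof}
Fix $k\ge1$. Write $z_i=z^{k,i}$ and $\delta_i=z_i-z_{i-1}$ for $1\le i\le K$. Let $\delta_0$ be the last increment of the previous inner loop, so that $r^k=S\delta_0$ and $r^{k+1}=S\delta_K$. Define
\[
e_k=\tfrac12\|V_k\|^2+\tfrac K2|\delta_0|^2,\qquad E_k=F_k+\tfrac K2|\delta_0|^2,\qquad X=\tfrac12\|U_k\|^2+\tfrac K2|\delta_0|^2-e_{k+1}.
\]
We first show that the energy loss $X$ controls $\Delta\eta_k$, even though the last inner iterate is used:
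\begin{equation}\label{eq:X}
\|\Delta\eta_k\|^2\le20X.
\end{equation}

Each inner step satisfies $-S\delta_i\in\partial\Theta_k(z_i)$. Because $\Theta_k$ has a quadratic part, for all $z$,
\begin{equation}\label{eq:inner}
\Theta_k(z)\ge\Theta_k(z_i)+\delta_i^\top S(z_i-z)+\tfrac12\|Q^\top(z-z_i)\|^2.
\end{equation}
Taking $z=z_{i-1}$ shows that step $i$ decreases $\Theta_k$ by at least $|\delta_i|^2$. Adding \eqref{eq:inner} for $(i,z_{i+1})$ and $(i+1,z_i)$ gives
\begin{equation}\label{eq:mono}
|\delta_i|^2-|\delta_{i+1}|^2\ge2\|Q^\top\delta_{i+1}\|^2,\qquad1\le i<K.
\end{equation}
By \eqref{eq:adm}, the left side of \eqref{eq:A} is at least $-\sum_i\ip{\delta_0}{\delta_i}_S$. Hence $X\ge X_1+X_2+X_3$, where
\[
X_1=A_k-\sum_{i=1}^K|\delta_i|^2,\qquad X_2=\frac12\sum_{i=1}^K|\delta_i-\delta_0|^2,\qquad X_3=\frac12\sum_{i=1}^K\big(|\delta_i|^2-|\delta_K|^2\big).
\]
All three are nonnegative, and \eqref{eq:mono} gives $X_3\ge\sum_i(i-1)\|Q^\top\delta_i\|^2$.

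There are at least $K/2$ integers in $[K/2,K]$. One of them, $s$, therefore satisfies $K|\delta_s-\delta_0|^2\le4X_2$. Apply \eqref{eq:inner} with $i=s$ and $z=z_0$, and add the decreases of the later steps. This gives
\begin{align*}
\tfrac12\|Q^\top(z_s-z_0)\|^2&\le X_1+\sum_{i=1}^s\ip{\delta_i-\delta_s}{\delta_i}_S\\
&=X_1+\frac12\sum_{i=1}^s\big(|\delta_i|^2-|\delta_s|^2\big)+\frac12\sum_{i=1}^s|\delta_i-\delta_s|^2\\
&\le X_1+X_3+2X_2+K|\delta_s-\delta_0|^2\le6X.
\end{align*}
For $i>s$ we have $K-s\le i-1$, so
\[
\|Q^\top(z_K-z_s)\|^2\le(K-s)\sum_{i>s}\|Q^\top\delta_i\|^2\le X.
\]
Since $(\sqrt{12}+1)^2<20$, inequality \eqref{eq:X} follows.

Put $M=1+40/t$. Add \eqref{eq:W} and \eqref{eq:D}, and use $A_k\ge K|\delta_K|^2$ and \eqref{eq:X}:
\[
\Delta(W_k+D_k)\le-E_{k+1}+X-\tfrac K2|\delta_0|^2+2\chi\sqrt{20X/\theta}\,|\delta_0|\le-E_{k+1}+MX.
\]
By \eqref{eq:U}, $X\le e_k-e_{k+1}+(2\ell+\ell^2)E_k$. By \eqref{eq:Kcond}, $M(2\ell+\ell^2)\le\frac12$. Thus $\cU_k:=W_k+D_k+Me_k+\frac12E_k$ satisfies
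\[
\cU_{k+1}\le\cU_k-\tfrac12E_{k+1}.
\]
Furthermore, $\chi^2\|r^k\|^2\le Me_k/20$, $\|U_k\|\le1.2\sqrt{2E_k}$ and $L_1\le1/5$. So \eqref{eq:WPhi} gives $|W_k-\bPhi_k|\le\frac15(E_k+Me_k)$. Therefore $\bPhi_k\le\cU_k\le\bPhi_k+C(D_k+\cR_k^2)$, and summation proves \eqref{eq:stable}.

For the last assertions, return to the original scaling. If $\beta_2=\beta$ and $\beta L\le\frac12$, then $\omega\ge1/(2\beta)$ and $\ell\le(1+\sqrt2)\beta L$. Also $M\le41/\min\{1,t\}$. Hence $\beta L\le\min\{1,t\}/533$ implies \eqref{eq:Kcond}.

Now let $\beta L\ge4\min\{1,t\}$. If $t<\frac12$, then $(1-\theta/\chi^2)^K\ge1-t$ implies \eqref{eq:fail}. If $t\ge\frac12$, then $\beta L\ge2$, and the method fails for $g=0$ and $f=\frac L2\|\cdot\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}\label{pf:full}
\begin{proof}
(a) Put $\Gamma=1+\ell$, $\nu=1/(4\Gamma^2)$ and $\rho_k=\Gamma\chi\|r^k\|$. By \eqref{eq:U},
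\[
\|U_k\|\le\Gamma\sqrt{2F_k},\qquad\|\Delta\eta_k\|\le\Gamma\big(\sqrt{2F_k}+\sqrt{2F_{k+1}}\big).
\]
Condition \eqref{eq:test} says that $\nu A_k\ge10\rho_{k+1}^2$. Add \eqref{eq:W} and $\nu$ times \eqref{eq:D}:
\begin{align*}
\Delta(W_k+\nu D_k)&\le-F_{k+1}+\tfrac14F_k-10\rho_{k+1}^2+\tfrac54\rho_k\big(\sqrt{2F_k}+\sqrt{2F_{k+1}}\big)\\
&\le-\tfrac34F_{k+1}+\tfrac12F_k-10\rho_{k+1}^2+\tfrac{25}4\rho_k^2.
\end{align*}
Thus $\cU_k:=W_k+\nu D_k+\frac58F_k+8\rho_k^2$ satisfies
\begin{equation}\label{eq:fulldesc}
\cU_{k+1}\le\cU_k-\tfrac18(F_{k+1}+\rho_{k+1}^2).
\end{equation}
By \eqref{eq:WPhi}, $|W_k-\bPhi_k|\le\frac12F_k+\frac32\rho_k^2$. Hence $\bPhi_k\le\cU_k\le\bPhi_k+C(D_k+\cR_k^2)$, and \eqref{eq:stable} follows.

(b) The inner map is nonexpansive, so $\|\delta_i\|$ is nonincreasing. Inequality \eqref{eq:inner} does not require $S$ to be semidefinite. It shows that step $i$ decreases $\Theta_k$ by at least $(1/\theta-\|Q\|^2/2)\|\delta_i\|^2$. Since $\|S\|\le1/\theta$, we get $A_k\ge K_k\theta(1-\theta\|Q\|^2/2)\|r^{k+1}\|^2$.

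(c) We use the FISTA-G method of \citet{lpr}, whose guarantee is as follows. Let $\Xi$ be the sum of a proper closed convex function and a convex function with $\hat L$-Lipschitz gradient, and let $\Xi$ have a minimizer. After $O(K)$ proximal gradient steps from $z_0$, the method returns $z_+$ and $s\in\partial\Xi(z_+)$ with
\[
\|s\|^2\le C_0\hat L\,\big(\Xi(z_0)-\min\Xi\big)/K^2,
\]
where $C_0$ is an absolute constant.

Apply it from $z^k$ to $\Xi(z)=\Theta_k(z)+\|z-z^k\|^2/(2\tau')$, with $\tau'=4\tau$. Group the added quadratic with $g^*$, so that $\hat L=\|Q\|^2$. Take $K=\lceil\sqrt{C_0\tau'}\,\|Q\|\rceil$. Here $\Gamma\le3$, so $K=O(\kappa)$.

Set $z^{k+1}=z_+$, $\delta=z_+-z^k$ and $r^{k+1}=\delta/\tau'-s$. Then $-r^{k+1}\in\partial\Theta_k(z^{k+1})$, which is \eqref{eq:adm}. We have $\Xi(z^k)-\min\Xi\ge\tau'\|s\|^2$ by the choice of $K$. Strong convexity gives $\Xi(z_+)-\min\Xi\le\tau'\|s\|^2/2$. Therefore
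\[
A_k\ge\frac{\tau'}2\|s\|^2+\frac{\|\delta\|^2}{2\tau'}\ge\frac{\tau'}4\|r^{k+1}\|^2,
\]
which is \eqref{eq:test}.

For the given start, take $r^0=0$, $\bar v^0=v^0$ and $F_0=\frac12\|U_0\|^2$. Then $D_0=0$ and $W_0=\Phi(v^0,y^0)$, and the proof of \eqref{eq:fulldesc} also applies at $k=0$. Expressing the right side in the original scaling, we obtain
\[
\sum_{k\ge1}(F_k+\rho_k^2)\le8\beta\Delta_0.
\]
In the normalized problem $L=\omega=\frac12$ and $\beta_2=1$. So the subgradient constructed in Supplementary~\ref{pf:limit} has squared norm $O(F_k+\rho_k^2)$, with an absolute constant. Also $\|v^k-\bar v^k\|\le\rho_k$. Choose the smallest term among the first $n$, and divide the subgradient by $\beta$. The claim follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cvar}}\label{pf:cvar}
\begin{proof}
We work in the original scaling, where $L_2=L_3=1/\gamma\le L_1$. In case (a), Theorem~\ref{thm:K} gives stability. In case (b), $\omega=1/(99\gamma)$ and $\ell\le11$, so Theorem~\ref{thm:full}(a) and (b) give stability.

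The portfolio lies in the simplex. Because the confidence level is in $(0,1)$, the CVaR objective grows without bound along feasible points as the VaR variable tends to $\pm\infty$. On a sublevel set of $\Phi$, the VaR variable is therefore bounded, and then so are the scenario losses and $y$. Thus the sublevel sets are bounded.

The function $\Phi$ is a minimum, over finitely many supports of $y$, of a quadratic plus a polyhedral indicator. It is continuous on its domain. Every such function has KL exponent $1/2$ \citep{lp18}. Proposition~\ref{prop:limit} now gives R-linear convergence to a critical point $(v^*,y^*)$.

Suppose $\|y^*\|_0=m$. Every nearby feasible $y$ then has the same support. On that support $\Phi$ is convex, and criticality is its optimality condition, so the limit is a local minimizer.

Suppose $\|y^*\|_0<m$. The hard-thresholding relation for $y^*$ then forces $\nabla_yH(v^*,y^*)=0$. In this case $(v^*,y^*)$ minimizes the convex function $H(v,y)+g(Qv)$, and hence also minimizes $\Phi$.
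\end{proof}

\end{document}
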